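# On the Expressive Power GNNs Need for Linear SDPs: Resolvents Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can serve as fast surrogates for semidefinite programming (SDP) solvers, provided that they separate the entries on which the optimal solution differs. Qian and Morris (2026) proved that VC-2-FWL, a color refinement of cubic cost, does so. We prove that a strictly weaker refinement suffices. It looks only at the resolvent of the dual slack matrix, and it can have at most 12 entry colors where VC-2-FWL has $\Omega(n^2)$. It determines the minimum-norm primal and dual solutions and both optimal values of every linear SDP, across instance sizes and without a constraint qualification. Conversely, it is the coarsest coloring that represents the regularized solutions for all color-constant right-hand sides and scalar shifts of the objective. We derive a sufficient message-passing rule of quadratic cost on sparse instances, and show that the best error achievable after $t$ resolvent rounds is $\Theta(1/t)$. Finally, we construct one sequence of width-four sparse networks that converges to the minimum-norm solution of every solvable SDP of every size.

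## 1 Introduction

*Semidefinite programming* gives strong relaxations of combinatorial problems and contains many classes of convex programs. Its cost has motivated *learning-to-optimize* (L2O) methods, in which a GNN predicts a solution or a warm start. A GNN must give the same output to entries that its underlying color refinement does not separate. It therefore matters which refinements are fine enough.

For linear programs, color refinement on the variable-constraint graph suffices (Chen et al., 2023). Qian and Morris (2026) showed that it fails for SDPs. Their main result, Theorem 2.3 of that paper, says that entries with equal stable VC-2-FWL colors have equal values in the optimal solution of minimum Frobenius norm.

That theorem leaves open how much of this power is needed. VC-2-FWL processes all $n^3$ index triples even on sparse data. The theorem also gives no error bound after a fixed number of rounds, and the associated network parameters depend on the instance size.

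**Present work.** We use the fact that a regularized solution is a function of a single matrix $\sum_k y_kA_k-C$. Hence a refinement only has to follow the powers of such matrices, and products of arbitrary learned matrices are unnecessary. Our contributions are as follows.

1. **Sufficiency below VC-2-FWL.** The resolvent refinement VC-R-WL determines primal and dual solutions and optimal values (Theorem 2.1). It is strictly weaker than VC-2-FWL (Proposition 2.3), so this strengthens the theorem of Qian and Morris.
2. **A converse.** On every instance, VC-R-WL gives the coarsest coloring that represents the associated family of regularized solutions. Under the usual assumptions, the same holds for central paths (Theorem 2.2).
3. **Cost and number of rounds.** For general SDPs, $n^3$ can be replaced by $ne$, where $e$ is the size of the aggregate sparsity pattern (Proposition 2.4). The optimal error after $t$ resolvent rounds is $\Theta(1/t)$ (Theorem 2.5).
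4. **Size-independent networks.** One sequence of width-four networks converges on all solvable instances. On normalized instances, depth $O(\delta^{-2}\log(2n/\delta))$ gives error $\delta$ (Theorem 2.6).

*In short, a GNN can solve every linear SDP by exchanging messages with the constraints and multiplying by the dual slack matrix.*

### 1.1 Related work

We review the closest results and the sources of our techniques.

**GNNs and L2O.** Qian and Morris (2026) prove their theorem by following a primal-dual iteration to a saddle point, and they remark that it extends across instances. Chen et al. (2026) give a rule of cost $O(n^2+ne)$, called δ-MC-WL, with a primal and dual guarantee for the Max-Cut relaxation. Our sparse rule is modeled on theirs. We add edge labels carrying constraint colors, which lets us treat arbitrary constraints. Yau et al. (2024) relate GNNs to low-rank SDP algorithms for constraint satisfaction.

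**Symmetry reduction.** Color refinement reduces linear programs (Grohe et al., 2014) and differentiable convex programs (Zhu and Chen, 2026). Lemma B.2 applies the same general principle to a smoothed dual. Permenter and Parrilo (2020) restrict SDPs to *admissible* subspaces, which are Jordan algebras, that is, closed under squaring. The triple aggregation of VC-2-FWL is Jordan stabilization (see Muzychuk et al., 2019). Our condition does not require closure under squaring, and Remark B.4 gives an unbounded gap. Precedents for special SDPs concern walk-regular and 1-walk-regular graphs (van Dam and Sotirov, 2016; de Carli Silva et al., 2019).

**Spectral refinements.** Colorings by the spectral projectors of graph matrices were studied by Fürer (2010), Rattan and Seppelt (2023), and Zhang et al. (2024). Ours uses a pencil of matrices that grows as constraint classes split.

**First-order methods.** We use the dual formula for semidefinite least squares (Malick, 2004) and smoothing with primal averaging (Nesterov, 2005), in the accelerated form of Auslender and Teboulle (2006). Polynomial approximation of matrix functions is standard in SDP algorithms (Arora and Kale, 2007). Our lower bound adapts chain constructions from first-order complexity (Nemirovski, 1992).

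### 1.2 Background

**SDP.** An instance $\mathcal I=(C,\mathcal A,b)$ consists of $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, where $\mathcal A(X)_k=\langle A_k,X\rangle$. Put
$$M(y):=\sum_k y_kA_k-C .$$
The primal and dual values, taken in $[-\infty,\infty]$, are
$$p^*=\inf\{\langle C,X\rangle: X\succeq0,\ \mathcal A(X)=b\},\qquad d^*=\sup\{b^\top y: M(y)\preceq0\}.$$
When the respective optimum is attained, $X^*$ or $y^*$ denotes the optimizer of least norm. An instance is *solvable* if $X^*$ exists. Norms of vectors and matrices are Euclidean and Frobenius, while $\|\cdot\|_{\rm op}$ is the operator norm. We assume no regularity unless stated.

For $\varepsilon,\rho>0$, the *regularized pair* of any instance is
$$X_{\varepsilon,\rho}=\arg\min_{X\succeq0}\ \langle C,X\rangle+\frac\varepsilon2\|X\|^2+\frac1{2\rho}\|\mathcal A(X)-b\|^2,\qquad y_{\varepsilon,\rho}=\frac{b-\mathcal A(X_{\varepsilon,\rho})}\rho. \tag{1}$$
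If the $A_k$ are linearly independent and both problems are strictly feasible, the *central path* exists (Vandenberghe and Boyd, 1996). For $\mu>0$, it consists of the unique minimizer $y_\mu$ of $-b^\top y-\mu\log\det(-M(y))$ over $M(y)\prec0$, and of $X_\mu=-\mu M(y_\mu)^{-1}$.

**Matrix functions.** For $f:\mathbb R\to\mathbb R$, the matrix $f(M)$ is defined spectrally. By interpolation, it is a polynomial in $M$. We write $M_+$ when $f(x)=\max(x,0)$. If $f$ is nondecreasing and $L$-Lipschitz and $\psi'=f$, then $\operatorname{tr}\psi(M)$ is convex with $L$-Lipschitz gradient $f(M)$ (Lewis, 1996; Bhatia, 1997, Section VII.5).

**Color refinement.** A *coloring* assigns colors $v_{ij}=v_{ji}$ to entries and $c_k$ to constraints. Let $N(ij)=\{k:A_{k,ij}\ne0\}$ and $N(k)=\{(i,j):A_{k,ij}\neq0\}$. Double braces denote multisets, and $\mathsf{hash}$ is an injective map shared by all instances. VC-2-FWL starts from $v^0_{ij}=\mathsf{hash}(C_{ij},\mathbb I_{i=j})$ and $c^0_k=\mathsf{hash}(b_k)$, and updates
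$$v^{t+1}_{ij}=\mathsf{hash}\Big(v^t_{ij},\ \{\!\{\,\{\!\{v^t_{iu},v^t_{uj}\}\!\}:u\in[n]\}\!\},\ \{\!\{(A_{k,ij},c^t_k):k\in N(ij)\}\!\}\Big),$$
$$c^{t+1}_k=\mathsf{hash}\Big(c^t_k,\ \{\!\{(A_{k,ij},v^t_{ij}):(i,j)\in N(k)\}\!\}\Big). \tag{2}$$
The *stable color* $v^\infty_{ij}$ or $c^\infty_k$ is the sequence of colors over all rounds. We write $\mathsf A\sqsubseteq\mathsf B$ if the stable partitions of $\mathsf A$ refine those of $\mathsf B$ on every instance, and $\sqsubset$ if the reverse fails in addition.

## 2 Representing SDP solutions

This section states our results. All proofs are in Appendix B.

### 2.1 From triples to resolvents

Take an indeterminate $\zeta$ and an indeterminate $z_\gamma$ for every constraint color $\gamma$. The *resolvent refinement* VC-R-WL starts from $c^0_k=\mathsf{hash}(b_k)$ and sets
$$R^t=\Big(\zeta I+C-\sum_kz_{c^t_k}A_k\Big)^{-1},\qquad v^t_{ij}=\mathsf{hash}(R^t_{ij}),\qquad c^{t+1}_k=\mathsf{hash}\big(c^t_k,\langle A_k,R^t\rangle\big). \tag{3}$$
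The entries of $R^t$ are rational functions. Only constraint colors are carried from one round to the next.

**Theorem 2.1.** *Color two instances $\mathcal I,\mathcal I'$ by VC-R-WL. They may be equal or have different sizes.*

1. *If both are solvable and $v^\infty_{ij}(\mathcal I)=v^\infty_{pq}(\mathcal I')$, then $X^*_{ij}(\mathcal I)=X^*_{pq}(\mathcal I')$.*
2. *If both dual optima are attained and $c^\infty_k(\mathcal I)=c^\infty_l(\mathcal I')$, then $y^*_k(\mathcal I)=y^*_l(\mathcal I')$.*
3. *If the instances have the same multisets $\{\!\{c^\infty_k\}\!\}$ and $\{\!\{v^\infty_{ii}\}\!\}$, they have the same $p^*$ and the same $d^*$. In particular, they agree on feasibility and boundedness.*

For a coloring, let $U\subseteq\mathbb R^m$ and $W\subseteq\mathbb S^n$ be the spaces of vectors and matrices that are constant on color classes. We call the coloring *closed* if $b\in U$ and
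$$M(y)^d\in W\quad\text{and}\quad\mathcal A(M(y)^d)\in U\qquad\text{for all }y\in U,\ d\ge0. \tag{4}$$
This is the only property of the stable coloring that the proof uses within an instance. It is also necessary, in the following sense.

**Theorem 2.2.** *Fix an instance, $\varepsilon,\rho>0$, and a coloring with $b\in U$. The following are equivalent.*

- *(a) The coloring is closed.*
- *(b) For all $b'\in U$ and $\lambda\in\mathbb R$, the regularized pair of $(C+\lambda I,\mathcal A,b')$ lies in $W\times U$.*

*If the $A_k$ are linearly independent and the primal is strictly feasible, they are also equivalent to the following.*

- *(c) For all $b'\in U$ with strictly feasible primal and all $\lambda$ with $C+\lambda I\succ0$, the central path of $(C+\lambda I,\mathcal A,b')$ lies in $W\times U$.*

*The stable VC-R-WL coloring is the unique coarsest coloring with these properties.*

The changes of data in (b) and (c) are natural for a refinement. They distinguish only the diagonal and the constraint classes that the coloring already separates.

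### 2.2 Leveraging sparsity

Closedness can be enforced without symbolic computation. Let
$$E=\{(i,j): i=j,\ \text{or }C_{ij}\ne0,\ \text{or }N(ij)\neq\emptyset\},\qquad e=|E|,\qquad E(j)=\{u:(u,j)\in E\}.$$
The *sparse refinement* VC-S-WL keeps the initialization and the constraint update (2) of VC-2-FWL. It labels each $(u,j)\in E$ by
$$a^t_{uj}=\mathsf{hash}\big(C_{uj},\{\!\{(A_{k,uj},c^t_k):k\in N(uj)\}\!\}\big)$$
and updates the entries by
$$v^{t+1}_{ij}=\mathsf{hash}\Big(v^t_{ij},\ \{\!\{(v^t_{iu},a^t_{uj}):u\in E(j)\}\!\}\uplus\{\!\{(v^t_{ju},a^t_{ui}):u\in E(i)\}\!\}\Big). \tag{5}$$
Both (3) and (5) are symmetric in $i,j$, equivariant under index permutations, and independent of the order of the constraints.

**Proposition 2.3.** *We have*
$$\text{VC-2-FWL}\ \sqsubset\ \text{VC-S-WL}\ \sqsubset\ \text{VC-R-WL}.$$
*There are solvable instances with two constraints and $e=O(n)$ on which VC-R-WL has at most 12 entry colors and VC-2-FWL has $\Omega(n^2)$.*

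### 2.3 Complexity

**Proposition 2.4.** *Let $S=ne+m+\operatorname{nnz}(\mathcal A)$. A round of VC-S-WL uses $O(S)$ messages, and its stable partition is computable in time $O(S\log S)$.*

The bound of Qian and Morris is $O((n^3+\operatorname{nnz}(\mathcal A))\log n)$. For data of size $O(n)$, ours is $O(n^2\log n)$, within a logarithmic factor of the number of entries to be colored.

We next stop the refinement early. An instance is *normalized* if $\|\mathcal A\|_{\rm op},\|C\|_{\rm op}\le1$ and it has primal and dual optimizers $\bar X,\bar y$ with $p^*=d^*$, $\operatorname{tr}\bar X\le1$ and $\|\bar y\|\le1$. Any instance with an optimal pair and no duality gap can be normalized by scaling $C$, $\mathcal A$ and $b$. A *$\delta$-solution* is a matrix $X\succeq0$ with
$$\|\mathcal A(X)-b\|\le\delta\qquad\text{and}\qquad|\langle C,X\rangle-p^*|\le\delta.$$

**Theorem 2.5.** *Let $t\ge1$.*

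1. *There is a map $\varphi_t$ from VC-R-WL colors to reals such that $(\varphi_t(v^t_{ij}))_{ij}$ is a $(5/t)$-solution of every normalized instance.*
2. *There is a normalized instance on which every symmetric matrix that is constant on the round-$t$ entry classes of VC-R-WL, VC-S-WL or VC-2-FWL satisfies $\|\mathcal A(X)-b\|\ge1/(4t+8)$.*

### 2.4 Size-independent neural architecture

We define VC-S-MPNN with features in $\mathbb R^4$, initialized as $h_{ij}=(\mathbb I_{i=j},0,0,0)$ and $h_k=(b_k,0,0,0)$. Let $y_k$ be the last coordinate of $h_k$. A layer performs
$$h_{ij}\leftarrow\mathsf{UPD}_{\rm v}\Big(h_{ij},\ \sum_{u\in E(j)}M(y)_{uj}\,h_{iu}+\sum_{u\in E(i)}M(y)_{ui}\,h_{ju}\Big),$$
$$h_k\leftarrow\mathsf{UPD}_{\rm c}\Big(h_k,\ \sum_{(i,j)\in N(k)}A_{k,ij}\,h_{ij}\Big).$$
Its only parameters are the two *linear* maps $\mathsf{UPD}:\mathbb R^8\to\mathbb R^4$. The output is the last coordinate of $h_{ij}$. A layer follows the message pattern of VC-S-WL and costs $O(S)$ arithmetic operations.

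**Theorem 2.6.**

1. *There is a single sequence of VC-S-MPNNs $\mathsf{NN}_1,\mathsf{NN}_2,\dots$ such that $\mathsf{NN}_s(\mathcal I)\to X^*(\mathcal I)$ for every solvable instance $\mathcal I$ of every size.*
2. *For all integers $t,\bar n\ge1$, there is a VC-S-MPNN of depth $O(t^2\log(2t\bar n))$ that outputs a $(5/t)$-solution of every normalized instance with $n\le\bar n$ and any number of constraints.*

## 3 Conclusion

The resolvent of the dual slack matrix carries enough information to recover the solutions of any linear SDP. The resulting refinement is strictly weaker than VC-2-FWL, and it is exactly what regularized solutions and central paths require in the sense of Theorem 2.2. It leads to sparse message passing, a tight error bound in the number of resolvent rounds, and networks whose weights serve all sizes. *Aggregation over all index triples is therefore unnecessary for general linear SDPs.*

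## A Limitations and future directions

Theorem 2.2 concerns regularized solutions and central paths. The limit $X^*$ alone can have further coincidences. For $C=\operatorname{diag}(0,1,2)$ and the constraint $\operatorname{tr}X=1$, we have $X^*_{22}=X^*_{33}$, although VC-R-WL separates these entries.

Our time bound is for VC-S-WL, and we claim none for the symbolic rule (3). Theorem 2.6(1) has no polynomial depth bound. On normalized instances, the optimal depth of sparse networks remains open between $\Omega(1/\delta)$ and $O(\delta^{-2}\log(2n/\delta))$. We report no experiments and make no claim about training.

## B Omitted proofs

### B.1 Proof for VC-R-WL expressivity

We prepare Theorem 2.1 with three lemmas.

**Lemma B.1.** *The stable VC-R-WL coloring is closed, and every closed coloring refines it.*

*Proof.* Let $U^t,W^t$ be the color-constant spaces of round $t$. Expanding $(\zeta I-M)^{-1}=\sum_{d\geq 0}\zeta^{-d-1}M^d$ in (3) gives two facts.

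- **Fact 1.** $v^t_{ij}=v^t_{pq}$ if and only if $(M(y)^d)_{ij}=(M(y)^d)_{pq}$ for all $y\in U^t$ and $d\ge0$.
- **Fact 2.** $c^{t+1}_k=c^{t+1}_l$ if and only if $c^t_k=c^t_l$ and $\langle A_k,M(y)^d\rangle=\langle A_l,M(y)^d\rangle$ for all $y\in U^t$ and $d\ge0$.

The spaces $U^t$ increase and contain $b$. Once $U^{t+1}=U^t$, neither partition changes again, and the two facts give (4).

Now let $U,W$ come from a closed coloring. Since $b\in U$, we have $U^0\subseteq U$. If $U^t\subseteq U$, then (4) and the two facts give $W^t\subseteq W$ and $U^{t+1}\subseteq U$. Induction finishes the proof. ∎

**Lemma B.2.** *The vector $y_{\varepsilon,\rho}$ is the unique minimizer of*
$$G(y)=-b^\top y+\frac\rho2\|y\|^2+\frac1{2\varepsilon}\|M(y)_+\|^2 .$$
*Moreover, $X_{\varepsilon,\rho}=M(y_{\varepsilon,\rho})_+/\varepsilon$, and the minimum in (1) equals $-\min G$. For a closed coloring, the regularized pair lies in $W\times U$.*

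*Proof.* The function $G$ is strongly convex, with
$$\nabla G(y)=\rho y-b+\mathcal A(M(y)_+)/\varepsilon.$$
For all $y$ and $X\succeq0$, the objective of (1) is at least
$$\langle C,X\rangle+\frac\varepsilon2\|X\|^2+y^\top(b-\mathcal A(X))-\frac\rho2\|y\|^2\ \ge\ -G(y).$$
The first bound is tight if $b-\mathcal A(X)=\rho y$, and the second if $X=M(y)_+/\varepsilon$. When $\nabla G(y)=0$, both conditions hold for this $X$. This proves the formulas.

For a closed coloring, let $y$ minimize $G$ over $U$, so that $\nabla G(y)\perp U$. Since $M(y)_+$ is a polynomial in $M(y)$, condition (4) gives $M(y)_+\in W$ and $\nabla G(y)\in U$. Hence $\nabla G(y)=0$. ∎

**Lemma B.3.** *Let $K$ be a nonempty closed convex subset of a Euclidean space, $\ell$ linear, and $\phi\ge0$ convex and continuous. Put $F=\{x\in K:\phi(x)=0\}$. Let $x_{\alpha,\beta}$ minimize $\ell(x)+\frac\alpha2\|x\|^2+\phi(x)/\beta$ over $K$, with value $V_{\alpha,\beta}$. Then*
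$$\lim_{\alpha\downarrow0}\lim_{\beta\downarrow0}V_{\alpha,\beta}=\inf_F\ell .$$
*If the infimum is attained, the same iterated limit of $x_{\alpha,\beta}$ is its minimizer $x^*$ of least norm.*

*Proof.* Fix $\alpha$ and let $h=\ell+\frac\alpha2\|\cdot\|^2$, which is coercive and bounded below. As $\beta\downarrow0$, the value $V_{\alpha,\beta}$ increases to a limit $V_\alpha\le\inf_Fh$.

If $V_\alpha<\infty$, the points $x_{\alpha,\beta}$ stay bounded and $\phi(x_{\alpha,\beta})\to0$. Every cluster point lies in $F$ and has $h\le V_\alpha$. It is therefore the unique minimizer $x_\alpha$ of $h$ on $F$. Thus $V_\alpha=\inf_Fh$ in all cases, and this decreases to $\inf_F\ell$ as $\alpha\downarrow0$.

If $x^*$ exists, then $h(x_\alpha)\le h(x^*)$ and $\ell(x_\alpha)\ge\ell(x^*)$ give $\|x_\alpha\|\le\|x^*\|$ and $\ell(x_\alpha)\to\ell(x^*)$. So every cluster point of $x_\alpha$ equals $x^*$. ∎

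*Proof of Theorem 2.1.* Form the direct sum $\mathcal I\oplus\mathcal I'$, with objective $C\oplus C'$, constraint matrices $A_k\oplus0$ and $0\oplus A'_l$, and right-hand side $(b,b')$. Its resolvents are block diagonal. By induction on the round, the entries and constraints of each summand keep their colors.

The function $G$ of the direct sum is the sum of the two separate functions. Its regularized pair is therefore the direct sum of the two regularized pairs. By Lemmas B.1 and B.2, equal stable colors imply equal coordinates of these pairs, for all $\varepsilon,\rho>0$.

Apply Lemma B.3 to (1) with $(\alpha,\beta)=(\varepsilon,\rho)$, and to $G$ with $(\alpha,\beta)=(\rho,\varepsilon)$. In each instance, whenever the left side exists,
$$X^*=\lim_{\varepsilon\downarrow0}\lim_{\rho\downarrow0}X_{\varepsilon,\rho},\qquad y^*=\lim_{\rho\downarrow0}\lim_{\varepsilon\downarrow0}y_{\varepsilon,\rho}.$$
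This proves parts 1 and 2.

For part 3, write $y=y_{\varepsilon,\rho}$. Then
$$\min G=\sum_k\Big(\frac\rho2y_k^2-b_ky_k\Big)+\frac1{2\varepsilon}\sum_i\big((M(y)_+)^2\big)_{ii}.$$
By closedness in the direct sum, each term depends only on the stable color of $k$ or $(i,i)$. So $\min G$ agrees on the two instances. By Lemmas B.2 and B.3, the two iterated limits of $-\min G$ are $p^*$ and $d^*$. ∎

### B.2 Proof for the converse

*Proof of Theorem 2.2.* The final assertion follows from Lemma B.1. A closed coloring remains closed for $(C+\lambda I,\mathcal A,b')$ with $b'\in U$, so Lemma B.2 gives (a)⇒(b).

Let $Z=\{X\in W:\mathcal A(X)\in U\}$, a linear space. Closedness says that $M(y)^d\in Z$ for all $y\in U$ and $d\ge 0$. Let $\Pi$ be the orthogonal projection onto $U$. For a differentiable, strictly convex $\Phi$ and points $y,y'\in U$ in its domain,
$$\nabla\Phi(y')=\Pi\nabla\Phi(y)\quad\Longrightarrow\quad y'=y, \tag{6}$$
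because the premise gives $\langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle=0$.

**(b)⇒(a).** Fix $y\in U$ and $\lambda\in\mathbb R$. Put
$$\Phi(x)=\frac\rho2\|x\|^2+\frac1{2\varepsilon}\|(M(x)-\lambda I)_+\|^2,\qquad b'=\Pi\nabla\Phi(y).$$
The regularized pair $(X',y')$ of $(C+\lambda I,\mathcal A,b')$ lies in $W\times U$ and satisfies $\nabla\Phi(y')=b'$. By (6), $y'=y$. Thus $X'=(M(y)-\lambda I)_+/\varepsilon$ and $\mathcal A(X')=b'-\rho y\in U$. We conclude that $(M(y)-\lambda I)_+\in Z$ for every $\lambda$.

Let $\theta_1>\dots>\theta_r$ be the distinct eigenvalues of $M(y)$, with projectors $P_1,\dots,P_r$. Taking $\lambda$ slightly below $\theta_j$ gives $\sum_{i\le j}(\theta_i-\lambda)P_i\in Z$. By induction on $j$, every $P_j$ lies in $Z$, and hence so does every power of $M(y)$.

**(a)⇒(c).** Put $\Phi(y)=-\mu\log\det(\lambda I-M(y))$ on $\{y:M(y)\prec\lambda I\}$, and $+\infty$ elsewhere. It is strictly convex on its domain, which contains $0$, and
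$$\nabla\Phi(y)=\mu\,\mathcal A\big((\lambda I-M(y))^{-1}\big).$$
The closed convex function $\Phi(y)-b'^\top y$ has a unique minimizer and hence compact sublevel sets. So it attains its minimum over $U$, say at $y$. The matrix $(\lambda I-M(y))^{-1}$ is a polynomial in $M(y)$ and lies in $Z$. The gradient at $y$ therefore lies in $U\cap U^\perp=\{0\}$. Hence $y=y_\mu$ and $X_\mu\in W$.

**(c)⇒(a).** Use the same $\Phi$ with $\mu=1$, and fix $\lambda$ with $C+\lambda I\succ0$. Let $y^\circ\in U$ be the central point for $b$, so that $\nabla\Phi(y^\circ)=b$.

For $y\in U$ near $y^\circ$, the vector $b'=\Pi\nabla\Phi(y)$ is near $b$. It admits a strictly feasible point because $\mathcal A$ is surjective. By (c) and (6), its central point is $y$, whence $(\lambda I-M(y))^{-1}\in Z$.

So the adjugate of $\lambda I-M(y)$ lies in $Z$ on a nonempty open subset of $U$. It is polynomial in $y$, so it lies in $Z$ for all $y\in U$. For each fixed $y\in U$, we obtain $(\lambda I-M(y))^{-1}\in Z$ for all large $\lambda$. Its coefficients in powers of $1/\lambda$ are the matrices $M(y)^d$, which therefore lie in $Z$. ∎

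### B.3 Proof for expressivity hierarchy

*Proof of Proposition 2.3.*

**VC-2-FWL refines VC-S-WL.** Let $(\hat v,\hat c)$ be the stable VC-2-FWL coloring. It refines round $0$ of VC-S-WL. Suppose it refines round $t$.

By stability, $\hat v_{uj}$ determines $C_{uj}$, $\mathbb I_{u=j}$ and $\{\!\{(A_{k,uj},\hat c_k):k\in N(uj)\}\!\}$. It thus determines membership in $E$ and the label $a^t_{uj}$. Also, $\hat v_{ij}$ determines the multiset of pairs $\{\!\{\hat v_{iu},\hat v_{uj}\}\!\}$. From each pair $\{\!\{\alpha,\beta\}\!\}$, output $(v^t(\alpha),a^t(\beta))$ if $\beta$ is a color of $E$, and output $(v^t(\beta),a^t(\alpha))$ if $\alpha$ is. The outputs form exactly the multiset in (5). The constraint rules coincide, so $(\hat v,\hat c)$ refines round $t+1$.

**VC-S-WL refines VC-R-WL.** Let $U,W$ come from the stable VC-S-WL coloring. Then $b\in U$ and $I\in W$, and (2) gives $\mathcal A(W)\subseteq U$. For $y\in U$, the entry $M(y)_{uj}$ is a function of the stable label $a_{uj}$. For $H\in W$, the entry
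$$(HM(y)+M(y)H)_{ij}=\sum_{u\in E(j)}H_{iu}M(y)_{uj}+\sum_{u\in E(i)}H_{ju}M(y)_{ui}$$
is thus a function of the multiset in (5). By stability, $HM(y)+M(y)H\in W$. Starting from $H=I$ gives $M(y)^d\in W$ for all $d$. The coloring is closed, and Lemma B.1 applies.

**The first relation is strict.** For $i\neq j$, only the pairs with $u\in\{i,j\}$ contain a diagonal color. Hence
$$\hat v_{ij}\ \text{ determines }\ \{\!\{\hat v_{ii},\hat v_{jj}\}\!\}. \tag{7}$$
Let $C$ be the adjacency matrix of the disjoint union of two triangles and a 4-cycle, with the single constraint $\operatorname{tr}X=1$. By induction in (5), all entries joining different components share one VC-S-WL color. However, $\hat v_{ii}$ determines $(C^3)_{ii}$. By (7), VC-2-FWL separates entries joining the two triangles from entries joining a triangle and the 4-cycle.

**The quadratic gap.** Let $\nu\ge5$ and $n=3\nu$, with index set $\{1,2,3\}\times\mathbb Z_\nu$. Let $P$ be the cyclic shift of order $\nu$, and put $K=P-P^{-1}$ and $H=P+P^{-1}$. Define
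$$C_0=\begin{pmatrix}0&2I&0\\2I&0&0\\0&0&0\end{pmatrix},\qquad B_0=\begin{pmatrix}0&K^\top&H\\K&0&0\\H&0&0\end{pmatrix}.$$
Obtain $C$ and $B$ by negating the row and the column $(2,0)$ in both matrices. The constraints are $\operatorname{tr}X=1$ and $\langle B,X\rangle=1/2$.

Since $K^\top=-K$ and $K^\top K+H^2=4I$, the matrix $Q=\binom{2\alpha I+\beta K}{\beta H}$ satisfies $Q^\top Q=4(\alpha^2+\beta^2)I$. Consequently,
$$(\alpha C+\beta B)^3=4(\alpha^2+\beta^2)(\alpha C+\beta B).$$
Both $2$ and $-2$ are eigenvalues of $B$, so the feasible set is nonempty and compact. All powers of $M(y)=y_1I+y_2B-C$ lie in the span of $I,C,B,C^2,CB+BC,B^2$. We have $C_0^2=\operatorname{diag}(4I,4I,0)$ and
$$C_0B_0+B_0C_0=\begin{pmatrix}0&0&0\\0&0&2H\\0&2H&0\end{pmatrix},\qquad B_0^2=\begin{pmatrix}4I&0&0\\0&2I-P^2-P^{-2}&P^2-P^{-2}\\0&P^{-2}-P^2&2I+P^2+P^{-2}\end{pmatrix}.$$
The diagonals of the six matrices are constant on each of the three blocks. Off the diagonal, $C$, $B$, $CB+BC$ and $B^2$ have disjoint supports, and each has one nonzero absolute value. By Fact 1, VC-R-WL has at most $3+8+1=12$ entry colors.

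The graph $E$ is connected, and each edge changes the $\mathbb Z_\nu$-coordinate by at most one. So the distance to $T=\{(1,0),(2,0)\}$ takes more than $\nu/2$ values. The color $\hat v_{ii}$ determines whether $i\in T$, because exactly these rows of $C$ have a negative entry. By stability and (7), it also determines the multiset of $\hat v_{uu}$ over the neighbors $u$ of $i$. By induction, it determines the distance from $i$ to $T$. There are thus more than $\nu/2$ diagonal colors, and (7) gives $\Omega(n^2)$ entry colors.

Finally, induction in (5) shows that the stable VC-S-WL color of $(i,j)$ determines the distance between $i$ and $j$. So VC-S-WL has $\Omega(n)$ colors here, and the second relation is strict. ∎

**Remark B.4.** By Theorem 3.1 of Permenter and Parrilo (2020), an admissible subspace contains the projection of $C$ onto $\ker\mathcal A$ and the least-norm solution of $\mathcal A(X)=b$. It is also closed under squaring and under that projection. In the example above, $I,B,C$ are mutually orthogonal and $C^2\perp B$. An admissible subspace therefore contains, in turn, $C$, $C^2$, $I$ and $B$.

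A space closed under squaring is closed under $(X,Y)\mapsto XYX$. So it contains all powers of $CB^2C$, which is block diagonal with first block $4(2I-P^2-P^{-2})$. For $1\le j<\nu/4$, entry $(0,2j)$ of this block first becomes nonzero in the $j$-th power. Every admissible subspace thus separates $\Omega(n)$ entries, against at most 12 classes for VC-R-WL.

**Remark B.5.** A gap also occurs for Max-Cut with signed weights. Let $F=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$ and $C=P\otimes F+P^\top\otimes F^\top$, with constraints $X_{ii}=1$. Then $C^2=4I$, so the coloring by $(C_{ij},\mathbb I_{i=j})$ with one constraint color is closed. VC-R-WL has four entry colors. The δ-MC-WL of Chen et al. (2026) determines distances and has $\Omega(n)$.

### B.4 Proof for complexity analysis

*Proof of Proposition 2.4.* We adapt the auxiliary-graph argument of Qian and Morris. Berkholz et al. (2017) compute the coarsest stable coloring of a node- and edge-colored digraph of total size $S$ in time $O(S\log S)$.

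Create four types of nodes: entries $(i,j)$, constraints $k$, labels $(u,j)\in E$, and triples $(i,u,j)$ with $(u,j)\in E$. Each node starts with its type. Entries and constraints also carry their initial colors, and labels carry $C_{uj}$. The arcs specify which nodes are read:

- A constraint $k$ reads the entries in $N(k)$, and a label $(u,j)$ reads the constraints in $N(uj)$. These arcs are colored by the coefficients.
- A triple $(i,u,j)$ reads the entry $(i,u)$ and the label $(u,j)$.
- An entry $(i,j)$ reads all triples $(i,u,j)$ and $(j,u,i)$.

Since $e\ge n$, the size is $O(S)$. A stable coloring of this digraph restricts to a coloring that (2) and (5) do not split. For diagonal entries, the multiset in (5) is merely doubled. Conversely, any refinement of the initial coloring that (2) and (5) do not split extends to a stable coloring of the digraph: color labels by $a_{uj}$ and triples by $(v_{iu},a_{uj})$. The coarsest stable partitions therefore agree on entries and constraints. ∎

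### B.5 Proof for the number of rounds

The next lemma is Nesterov's smoothing argument in the form needed for both upper bounds. Let $f:\mathbb R\to[0,\infty)$ be nondecreasing and $L$-Lipschitz, and let $\psi(x)=\int_0^xf$. Put
$$\alpha_s=\frac s{2L},\qquad\sigma_s=\sum_{r\le s}\alpha_r=\frac{s(s+1)}{4L},\qquad\tau_s=\frac{\alpha_s}{\sigma_s}.$$
Starting from $u_0=w_0=0$, compute for $s=1,\dots,T$
$$\begin{aligned}y_s&=\tau_su_{s-1}+(1-\tau_s)w_{s-1},&X_s&=f(M(y_s)),\\u_s&=u_{s-1}-\alpha_s(\mathcal A(X_s)-b),&w_s&=\tau_su_s+(1-\tau_s)w_{s-1}.\end{aligned} \tag{8}$$
The output is $\hat X=\sum_s\alpha_sX_s/\sigma_T\succeq0$.

**Lemma B.6.** *Let the instance be normalized. Suppose that $\delta\sigma_T\ge1/2$ and*
$$\operatorname{tr}\psi(M)\ge\langle M,\bar X\rangle-\delta\qquad\text{for all }M\in\mathbb S^n. \tag{9}$$
*Then $\hat X$ is a $5\delta$-solution, and $\|y_s-\bar y\|^2\le1+2\delta\sigma_T$ for all $s\le T$.*

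*Proof.* The function $g(y)=\operatorname{tr}\psi(M(y))-b^\top y$ is convex with $L$-Lipschitz gradient $\mathcal A(f(M(y)))-b$. By (9), $g\ge-p^*-\delta$. Since $M(\bar y)\preceq0$, also $g(\bar y)\le-p^*$.

Let $\ell_s\le g$ be the tangent of $g$ at $y_s$, and put $\Psi_s(y)=\frac12\|y\|^2+\sum_{r\le s}\alpha_r\ell_r(y)$. Its minimizer is $u_s$. We claim that $\Psi_s(u_s)\ge\sigma_sg(w_s)$, which is clear for $s=0$. Using $w_s-y_s=\tau_s(u_s-u_{s-1})$ and $\tau_s^2\sigma_s\le1/L$, induction gives
$$\begin{aligned}\Psi_s(u_s)&=\Psi_{s-1}(u_{s-1})+\tfrac12\|u_s-u_{s-1}\|^2+\alpha_s\ell_s(u_s)\\&\ge\sigma_{s-1}\ell_s(w_{s-1})+\alpha_s\ell_s(u_s)+\tfrac1{2\tau_s^2}\|w_s-y_s\|^2\\&\ge\sigma_s\big(\ell_s(w_s)+\tfrac L2\|w_s-y_s\|^2\big)\ \ge\ \sigma_sg(w_s).\end{aligned}$$
It follows that
$$\tfrac12\|u_s-\bar y\|^2=\Psi_s(\bar y)-\Psi_s(u_s)\le\tfrac12+\delta\sigma_s.$$
Each $y_s$ is a convex combination of $u_0,\dots,u_{s-1}$, which proves the bound on $y_s$.

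Monotonicity of $f$ gives $\psi(x)\le xf(x)$, so $\ell_s(y)\le\langle M(y),X_s\rangle-b^\top y$. With $r=\mathcal A(\hat X)-b$, we get
$$\sigma_T(-p^*-\delta)\le\min\Psi_T\le\min_y\Big(\tfrac12\|y\|^2+\sigma_T\,y^\top r\Big)-\sigma_T\langle C,\hat X\rangle .$$
Hence $\langle C,\hat X\rangle-p^*+\frac{\sigma_T}2\|r\|^2\le\delta$. On the other hand,
$$\langle C,\hat X\rangle-p^*=\langle-M(\bar y),\hat X\rangle+\bar y^\top r\ge-\|r\|.$$
Together, these give $\|r\|^2\le4\delta\|r\|+4\delta^2$. Thus $\|r\|\le(2+2\sqrt2)\delta<5\delta$, and the objective error lies in $[-5\delta,\delta]$. ∎

*Proof of Theorem 2.5.*

**Upper bound.** Take $f(x)=tx_+/2$, $L=t/2$, $\delta=1/t$ and $T=t$. Then $\sigma_T=(t+1)/2$. Condition (9) holds because
$$\tfrac t4\|M_+\|^2\ge\|M_+\|-\tfrac1t\ge\langle M,\bar X\rangle-\tfrac1t.$$
So $\hat X$ is a $(5/t)$-solution.

On any instance, normalized or not, Facts 1 and 2 give inductively $y_s\in U^{s-1}$, $X_s\in W^{s-1}$ and $u_s,w_s\in U^s$. Hence $\hat X\in W^t$. The coefficients of (8) are independent of the data, so the iteration commutes with direct sums. Equal round-$t$ colors therefore give equal values across instances too, which defines $\varphi_t$.

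**Lower bound.** Let $\ell=t+2$, take the index set $\{0\}\cup(\{+,-\}\times[\ell])$, and write $x_{\pm,k}=X_{0,(\pm,k)}$. Set $C=0$ and $\beta=1/\sqrt{8\ell}$. The constraints, indexed by $(\pm,k)$, are
$$\tfrac12x_{\pm,1}=\pm\tfrac\beta2,\qquad\tfrac12(x_{\pm,k}-x_{\pm,k-1})=0\quad(2\le k\le\ell).$$
Here $\|\mathcal A(X)\|\le\|x\|\le\|X\|$. Let $\xi_0=1/\sqrt2$ and $\xi_{\pm,k}=\pm1/(2\sqrt\ell)$. Then $\bar X=\xi\xi^\top$ is feasible with trace one. With $\bar y=0$, the instance is normalized.

We claim that for each of the three refinements,
$$c^s_{+,k}=c^s_{-,k}\quad\text{and}\quad v^s_{0,(+,k)}=v^s_{0,(-,k)}\qquad\text{whenever }k\ge s+2 .$$
The first equality holds for $s=0$. Suppose it holds in round $s$ for all $k\ge s+2$. The entry colors of round $s$ are a permutation-equivariant function of the multisets $\{\!\{(A_{l,ij},c^r_l):l\in N(ij)\}\!\}$ with $r\le s$. The index $(\pm,k)$ occurs only in the constraints $(\pm,k)$ and, if present, $(\pm,k+1)$. For $k\ge s+2$, swapping the indices $(+,k)$ and $(-,k)$ thus preserves all these multisets. This gives the second equality in round $s$.

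The next color of constraint $(\pm,k)$ is determined by its current color and the colors of the entries $x_{\pm,k}$ and $x_{\pm,k-1}$. So the first equality holds in round $s+1$ for $k\ge s+3$, which proves the claim.

A matrix that is constant on the round-$t$ classes therefore has $x_{+,\ell}=x_{-,\ell}$. The coordinates of its residual $r$ along the two chains sum to $(x_{\pm,\ell}\mp\beta)/2$. These sums differ by $\beta$, so $\|r\|\ge\beta/\sqrt{2\ell}=1/(4\ell)$. ∎

### B.6 Proof for neuralization

We first replace the iterated limit of Lemma B.3 by one schedule that serves all instances. We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7): if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le c|f|$ for some $c>0$ and integer $N\geq1$.

**Lemma B.7.** *For every solvable instance, $X_{1/s,\,2^{-s}}\to X^*$ as $s\to\infty$.*

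*Proof.* Let $Z_s$ minimize the objective of (1), with these parameters, over $K=\{X\succeq0:\|X\|\le\|X^*\|+1\}$. Put $r_s=\|\mathcal A(Z_s)-b\|$. Comparison with $X^*$ gives
$$\langle C,Z_s\rangle+\frac{\|Z_s\|^2}{2s}+2^{s-1}r_s^2\le p^*+\frac{\|X^*\|^2}{2s}. \tag{10}$$
Since $K$ is bounded, $r_s=O(2^{-s/2})$.

On $K$, the function $(p^*-\langle C,X\rangle)_+$ vanishes wherever $\|\mathcal A(X)-b\|$ does. Hence $(p^*-\langle C,Z_s\rangle)_+=O(2^{-s/(2N)})$ for some $N$. Now (10) yields
$$\|Z_s\|^2\le\|X^*\|^2+O(s\,2^{-s/(2N)}).$$
Every cluster point of $Z_s$ is feasible, is optimal by (10), and has norm at most $\|X^*\|$. So $Z_s\to X^*$. For large $s$, the norm constraint in $K$ is inactive, and convexity gives $Z_s=X_{1/s,2^{-s}}$. ∎

*Proof of Theorem 2.6.* Keep $I$ in the first entry channel and $b$ in the first constraint channel. For any scalar $\gamma$, one layer can replace another entry channel $Z$ by
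$$\tfrac12\big(ZM(y)+M(y)Z\big)+\gamma I,$$
or by $\gamma I$, while leaving everything else unchanged. By Horner's rule, $\deg f+1$ layers compute $f(M(y))$ for a polynomial $f$. One further layer can update the constraint channels linearly using $\mathcal A(f(M(y)))$, and can add a multiple of $f(M(y))$ to the output channel.

**Part 1.** Fix $s$, and let $\varepsilon=1/s$, $\rho=2^{-s}$, $\eta=1/(\rho+s^3)$ and $Y=(s^3+s)/\rho$. By the Weierstrass theorem, there is a polynomial $f$ with
$$|f(x)-sx_+|\le\rho s^{-5}\qquad\text{for }|x|\le s(2Y+2).$$
Choose $T$ with $(1-\eta\rho)^TY\le s^{-3}$. The network $\mathsf{NN}_s$ starts from $y_0=0$, performs $T$ steps
$$y_{j+1}=y_j-\eta\big(\rho y_j-b+\mathcal A(f(M(y_j)))\big),$$
and outputs $f(M(y_T))$. Its weights depend only on $s$.

Suppose $n,\|\mathcal A\|_{\rm op},\|C\|,\|b\|\le s$. Then $G$ is $\rho$-strongly convex with $(1/\eta)$-Lipschitz gradient, so an exact gradient step contracts distances by the factor $1-\eta\rho$. Also, $\|y_{\varepsilon,\rho}\|\le\|\nabla G(0)\|/\rho\le Y$.

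As long as $\|y_j\|\le2Y+1$, the spectrum of $M(y_j)$ lies in the approximation interval. The gradient error is then at most $s\sqrt s\,\rho s^{-5}\le\rho s^{-3}$. Induction gives
$$\|y_j-y_{\varepsilon,\rho}\|\le(1-\eta\rho)^jY+s^{-3},$$
which also maintains $\|y_j\|\le2Y+1$. Consequently,
$$\|\mathsf{NN}_s(\mathcal I)-X_{\varepsilon,\rho}\|\le\sqrt s\,\rho s^{-5}+s^2\cdot2s^{-3}\le3/s.$$
Every instance satisfies the assumed bounds for all large $s$. Lemma B.7 completes this part.

**Part 2.** We run (8) with a function that is a polynomial on all spectra encountered. Let $\delta=1/t$, $h=\delta/4$ and $\kappa=\delta/(16\bar n)$. With $\mathsf T_D$ the Chebyshev polynomial of degree $D$, put
$$K(x)=\mathsf T_D\Big(1+\frac{h^2-x^2}{16}\Big)^2,\qquad q(x)=\frac{\int_{-4}^xK}{\int_{-4}^4K}\quad(|x|\le4).$$
Extend $q$ by $0$ on the left and $1$ on the right. It is nondecreasing, and $q(0)=1/2$.

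For $h\le|x|\le4$, we have $K(x)\le1$. For $|x|\le h/2$, the bound $\mathsf T_D(1+a)\ge\frac12(1+\sqrt{2a})^D$ gives $K(x)\ge\frac14(1+h/4)^{2D}$. Therefore
$$q(-h)\le\frac{16}h(1+h/4)^{-2D}\le\kappa$$
for some $D=O(t\log(2t\bar n))$. Define
$$f(x)=\frac2h\int_{x-2h}^{x-h}q .$$
This function is nonnegative, nondecreasing and $L$-Lipschitz with $L=2/h=8t$. On $[-7/2,7/2]$, it is a polynomial of degree $O(D)$.

Further, $f=0$ on $(-\infty,-4]$, $f(0)\le2\kappa$, and $f\ge1$ on $[2h,\infty)$. So $\psi\ge-8\kappa$ everywhere, and $\psi(x)\ge x-2h$ for $x\ge0$. Since $\operatorname{tr}\bar X\le1$ and $n\le\bar n$,
$$\operatorname{tr}\psi(M)\ge\max(\lambda_{\max}(M),0)-2h-8\kappa n\ge\langle M,\bar X\rangle-\delta,$$
which is (9).

Take $T=4t$. Then $\delta\sigma_T=(4t+1)/(8t)\in[1/2,5/8]$. By Lemma B.6, $\hat X$ is a $(5/t)$-solution and $\|y_s-\bar y\|\le3/2$. Hence $\|M(y_s)\|_{\rm op}\le7/2$, and replacing $f$ by its polynomial piece changes no iterate.

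The constraint channels store $b,u,w,y$. The entry channels store $I$, the Horner iterate and the running sum for $\hat X$. Each step of (8) takes $O(D)$ layers, so the total depth is $O(tD)=O(t^2\log(2t\bar n))$. ∎
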